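# Nash Learning from Listwise Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Munos et al. (2024) proved that Nash-MD approaches the $\tau$-regularized Nash equilibrium of a pairwise preference model at the rate $8/(\tau^2(T+1))$ in KL divergence. That theorem, and the faster alignment methods that followed it, concern a bilinear game between two players. Annotators who rank $K\ge3$ responses define a nonlinear game between $K$ players.

We weaken the hypothesis of the theorem and strengthen its conclusion. For every monotone $K$-wise preference model, a deterministic algorithm reaches KL error $\varepsilon$ with $\tilde O\big(D^{1/3}(K^2\ell/\tau)^{2/3}+\ell\big)$ queries. Here $D\ge1$ bounds the initial divergence and $\ell=\log(2D/\varepsilon)$. This class contains all antisymmetric pairwise models and all populations of rankers scored by a convex rule. Convexity is necessary for the equilibrium always to be unique.

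When annotators pick the best of $K\ge3$ responses, plain self-play converges in the last iterate at the rate $(1+\frac{K-2}{K-1}\tau)^{-T}$. Unlike pairwise self-play, it also converges with no regularization.

## 1. Introduction

Nash learning from human feedback (NLHF) treats alignment as a game in which policies compete for an annotator's preference. The main theorem of Munos et al. (2024) states that the iterates of Nash-MD satisfy
$$\mathrm{KL}(\pi^*,\pi_T)\le \frac{8}{\tau^2(T+1)},$$
where $\pi^*$ is the equilibrium regularized toward a reference policy $\mu$. The bound involves neither the number of responses nor the smallest reference probability $\mu_{\min}$.

**The listwise setting:** Annotators often see several responses at once. Splitting their answers into pairs loses information: a response that a minority ranks first and everyone else ranks last loses every pairwise vote, yet can win a substantial share of lists. Keeping the lists leads to a $K$-player game whose payoff is a polynomial of degree $K-1$ in the opponents' policy. Symmetry and a constant sum no longer ensure that the regularized equilibrium is unique.

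**Our contributions:**

- Proposition 1 identifies the scoring rules for which every population of rankers has a unique regularized symmetric equilibrium.
- Theorem 1 identifies the scoring rules and step sizes for which self-play always contracts the KL divergence. The admissible step does not shrink with $\tau$, and $\tau=0$ is allowed.
- Theorem 2 gives an accelerated rate for all monotone models, including every model of Munos et al. It attains the exponent $2/3$ known for matrix games without assuming bilinearity or antisymmetry.

The table omits prefactors.

| Method | Preference model | KL error after $T$ queries |
|---|---|---|
| Nash-MD | pairwise | $1/(\tau^2T)$ |
| Magnetic mirror descent | pairwise | $e^{-c\tau^2T}$ |
| Extragradient | pairwise | $e^{-c\tau T}$ |
| Theorem 1 | best of $K\ge3$ | $(1+\frac{K-2}{K-1}\tau)^{-T}$ |
| Theorem 2 | monotone, $K\ge2$ | $\exp\big(-c\min\{T,\frac{\tau T^{3/2}}{K^2\sqrt D\log T}\}\big)$ |

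## 2. Prior work

**Alignment with more than two players.** Wu et al. (2026) proposed multiplayer versions of NLHF. Cai and Zheng (2026) studied $K$-player alignment games. They showed that $K-1$ samples from a symmetric equilibrium beat any challenger with probability at least $1-1/K$. The self-play guarantees we know for these games concern averages over iterations.

**Monotone games and rank-based rewards.** Monotonicity is the classical uniqueness condition for mean-field and population games (Lasry and Lions, 2007; Hofbauer and Sandholm, 2009). Bayraktar and Zhang (2016) verified it by integration by parts for a family of convex rank-based rewards, and Proposition 1(b) adapts that idea. Theorem 1 needs a stronger, exponential inequality. Its hypothesis, exp-concavity, is familiar from online learning (Cesa-Bianchi and Lugosi, 2006).

## 3. The listwise preference model

Let $\mathcal Y$ be a finite set of responses, let $K\ge2$, and put $k=K-1$. A policy is a distribution on $\mathcal Y$. Products, powers, roots and logarithms of vectors are taken entrywise.

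A **$K$-wise preference model** is a function $\mathcal P(y\succ y_1,\dots,y_k)\in[0,1]$ that is symmetric in $y_1,\dots,y_k$. Write
$$f_\pi(y)=\mathbb E\,\mathcal P(y\succ Y_1,\dots,Y_k),\qquad Y_1,\dots,Y_k\sim\pi\ \text{independently}.$$
A **query** at $\pi$ returns the vector $f_\pi$. For $K=2$, this is the information used by one iteration of Nash-MD.

### 3.1 Monotone models

A model is **monotone** if
$$\langle f_\pi-f_{\pi'},\pi-\pi'\rangle\le0\quad\text{for all policies }\pi,\pi'.\tag{1}$$
An antisymmetric pairwise model has $f_\pi=\frac12+A\pi$ with $A^\top=-A$, so it satisfies (1) with equality. Mixtures of monotone models are monotone.

### 3.2 Ranking models

Draw an annotator $Z$ from an arbitrary population. Given $Z$, each entry $y$ of the list receives an independent real score with density $p_Z(\cdot\mid y)$. An entry that outscores exactly $j$ others earns $s_j\in[0,1]$, where the $s_j$ are not all equal. The expected earning defines a **ranking model**.

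This covers arbitrary populations of rankings, with ties broken at random, and all mixtures of Plackett–Luce or Thurstone models. The aggregate preferences may be cyclic.

The **scoring rule** is the polynomial
$$\varphi(v)=\sum_{j=0}^k s_j\binom kj v^j(1-v)^{k-j},\qquad v\in[0,1].$$
Let $F_Z^\pi$ be the distribution function of the score that $Z$ gives to a response drawn from $\pi$. Then
$$f_\pi(y)=\mathbb E\big[\varphi(F_Z^\pi(S))\big],\qquad S\sim p_Z(\cdot\mid y).\tag{2}$$
The **best-of-$K$** rule pays 1 to the winner only, so $\varphi(v)=v^{K-1}$.

## 4. The regularized game and its Nash equilibrium

Fix $\tau>0$ and a reference policy $\mu$, and restrict $\mathcal Y$ to the support of $\mu$. Each of $K$ players chooses a policy $\pi$ and receives its expected preference minus $\tau\,\mathrm{KL}(\pi,\mu)$.

Throughout, *equilibrium* means symmetric Nash equilibrium. A policy $\pi^*$ is one exactly when
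$$\pi^*\propto\mu\exp(f_{\pi^*}/\tau).\tag{3}$$
For antisymmetric pairwise models, this is the equilibrium of Munos et al. It always satisfies
$$\mathrm{KL}(\pi^*,\mu)\le\min\{1/\tau,\log(1/\mu_{\min})\}.$$
The following proposition is proved in Appendix C.

**Proposition 1 (Nash equilibrium).**

(a) A monotone model has exactly one equilibrium $\pi^*$. For every full-support policy $x$, the vector $r_x=f_x-\tau\log(x/\mu)$ satisfies
$$\langle r_x,\pi^*-x\rangle\ge\tau\,\mathrm{KL}(\pi^*,x).\tag{4}$$

(b) If $\varphi$ is convex, every ranking model with rule $\varphi$ is monotone.

(c) If $\varphi$ is not convex, some ranking model with rule $\varphi$ has at least three equilibria for some $\mu$ and $\tau>0$.

## 5. Algorithms for approximating the Nash equilibrium

**Convergence of the last iterate.** Magnetic mirror descent (Sokota et al., 2023) converges linearly with a step of order $\tau$. Extragradient methods improve the rate to $e^{-c\tau T}$ (Cen et al., 2021). Extragradient and proximal methods were developed for NLHF by Zhou et al. (2025) and Tiapkin et al. (2025). Koriyama and Liang (2026) give rates that adapt to the amount of intransitivity. Without regularization, multiplicative weights moves away from interior equilibria of zero-sum games (Bailey and Piliouras, 2018).

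**Query complexity.** Karmarkar, O'Carroll and Sidford (2025, 2026) reduced the cost of an $\varepsilon$-equilibrium of a matrix game to $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, with logarithmic factors in the dimension. Lower bounds with the same exponent are due to Kornowski and Shamir (2024, revised version) for deterministic algorithms and to Wu and Fang (2026) for randomized ones. For nonlinear monotone equations, Jiang and Mokhtari (2024) learn the Jacobian online and obtain superlinear convergence after a dimension-dependent number of iterations.

## 6. Analysis of a self-play algorithm

**The algorithm:** Start from $\pi_0=\mu$ and iterate
$$\pi_{t+1}\propto\big(\pi_t\,e^{\eta f_{\pi_t}}\big)^{1-\beta}\mu^\beta,\qquad \beta=\frac{\eta\tau}{1+\eta\tau}.\tag{5}$$
These are the geometric mixtures that Nash-MD plays against, with the weight $\eta\tau$ replaced by $\beta$ so that $\pi^*$ is a fixed point. The update is magnetic mirror descent; our contribution is its analysis, given in Appendix A.

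**Theorem 1.** Fix a scoring rule $\varphi$ and $\eta>0$. If $e^{-\eta\varphi}$ is concave on $[0,1]$, the following hold for every ranking model with rule $\varphi$.

(a) For every $\tau>0$ and every $t$,
$$\mathrm{KL}(\pi^*,\pi_{t+1})\le\frac{\mathrm{KL}(\pi^*,\pi_t)}{1+\eta\tau}.$$

(b) For $\tau=0$, the iterates converge to an equilibrium of the unregularized game.

Conversely, if $e^{-\eta\varphi}$ is not concave, there are a ranking model with rule $\varphi$, a reference policy, a value $\tau>0$ and a policy from which one step of (5) increases the divergence from an equilibrium.

The hypothesis says that $\varphi''\ge\eta(\varphi')^2$, which implies convexity. For $\varphi(v)=v^k$, it holds exactly when $\eta\le(k-1)/k$. Thus, for best-of-$K$ feedback with $K\ge3$ and $\eta=\frac{K-2}{K-1}$,
$$\mathrm{KL}(\pi^*,\pi_T)\le\Big(1+\frac{K-2}{K-1}\,\tau\Big)^{-T}\mathrm{KL}(\pi^*,\mu).$$

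**The cost is that of Nash-MD.** The algorithm makes one query per iteration and keeps one policy besides $\mu$. Monotonicity and Lipschitz continuity alone would give $e^{-c\tau^2T/K^2}$ for this update, or $e^{-c\tau T/K}$ with extragradient steps. The rate above does not deteriorate with $K$.

**The last policy resists every challenger.** Take best-of-$K$ feedback with $K\ge3$, $\eta=1/2$, $T\ge6\log(KT)$ and $\tau=12\log(KT)/T$. Theorem 1 gives $\mathrm{KL}(\pi^*,\pi_T)\le K^{-3}T^{-2}$, so $\|f_{\pi_T}-f_{\pi^*}\|_\infty\le1/T$ by Pinsker's inequality. Since $\pi^*$ is a regularized best response to itself, every policy $\pi'$ satisfies
$$\langle\pi',f_{\pi_T}\rangle\le\frac1K+\frac{1+12\log(KT)\,\mathrm{KL}(\pi',\mu)}{T}.$$
This is a last-iterate form of the equilibrium guarantee of Cai and Zheng.

## 7. Analysis of an accelerated algorithm: Nash-Level

We now assume only (1). The algorithm is an entropic level method (Lemaréchal et al., 1995; Ben-Tal and Nemirovski, 2005) whose trial policies come from a learned Jacobian.

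We borrow two ideas from Karmarkar et al.: a round without progress should improve the model, and the model should be reused across rounds. Here the Jacobian itself changes with the policy. We handle this with an observable clock, with respect to which the normalized Jacobian is Hölder continuous.

Fix $\eta>0$ and $D\ge\max\{1,\mathrm{KL}(\pi^*,\mu)\}$. Set
$$\rho=\frac1{15k^2\eta},\qquad\theta=\frac1{12\eta},\qquad\sigma=\frac{\theta}{8(m+1)},$$
where $m\ge0$ is the least integer with $8k^22^{-m/2}\le\theta/4$. Define
$$\mathcal J=\Big\{J\in[0,k]^{\mathcal Y\times\mathcal Y}: v^\top Jv\le0\text{ whenever }\textstyle\sum_yv(y)=0\Big\},$$
and write $J^z=\mathrm{diag}(\sqrt z)\,J\,\mathrm{diag}(\sqrt z)$.

**The Nash-Level algorithm:** Keep matrices $M_{j,i}$ for $0\le j\le m$ and integers $i\ge0$, all initially zero. Put $\nu_0=\mu$.

Stage $l=0,1,\dots$ uses $D_l=2^{-l}D$ and $\gamma_l=\tau D_l/2$. It starts with $z=\nu_l$ and an empty set $X$, and repeats the following round.

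1. **Model.** Set
$$V=4(D-D_l)+\mathrm{KL}(z,\nu_l),\qquad M=\sum_{j=0}^mM_{j,\lfloor2^jV\rfloor}.$$
Choose $\hat J\in\mathcal J$ to minimize $\|\hat J^z-M\|_F$.

2. **Trial.** Query $f_z$ and find a policy $x$ with
$$x=\arg\max_{p:\,\mathrm{KL}(p,z)\le\rho^2}\Big\{\eta\langle f_z+\hat J(x-z),p\rangle-\eta\tau\mathrm{KL}(p,\mu)-\mathrm{KL}(p,z)\Big\}.\tag{6}$$
Query $f_x$ and add $x$ to $X$.

3. **Test.** Suppose there are convex weights $(\lambda_{x'})_{x'\in X}$ such that
$$\sum_{x'\in X}\lambda_{x'}\langle r_{x'},p-x'\rangle\le\gamma_l\quad\text{whenever }\mathrm{KL}(p,\nu_l)\le D_l.$$
Then set $\nu_{l+1}=\sum_{x'}\lambda_{x'}x'$ and end the stage.

4. **Projection.** Otherwise, let $z^+$ minimize $\mathrm{KL}(p,\nu_l)$ subject to $\langle r_{x'},p-x'\rangle\ge\gamma_l$ for all $x'\in X$.

5. **Correction.** If $\mathrm{KL}(z^+,z)<\min\{\rho^2,\eta\gamma_l/2\}$, put $a=\sqrt{z^+}-\sqrt x$, $b=\sqrt x-\sqrt z$ and
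$$W=\frac{ab^\top}{\|a\|_2\|b\|_2}+\frac{\hat J^z-M}{\|\hat J^z-M\|_F}.$$
The second term is zero if $\hat J^z=M$. Add $\sigma W$ to each of the $m+1$ matrices used in step 1.

6. **Advance.** Replace $z$ by $z^+$.

After $\lfloor T/2\rfloor$ rounds, the output $\pi_T$ is the latest center $\nu_l$. Appendix B proves the following guarantee.

**Theorem 2.** There are universal constants $c_0,c>0$ such that the following holds. For every monotone $K$-wise model, every $\tau>0$ and every $T\ge2$, Nash-Level with $\eta=c_0\sqrt{T/D}/(k^2\log T)$ makes at most $T$ queries and satisfies
$$\mathrm{KL}(\pi^*,\pi_T)\le2D\exp\left(-c\min\left\{T,\ \frac{\tau\,T^{3/2}}{K^2\sqrt D\,\log T}\right\}\right).$$

**The bound needs neither $|\mathcal Y|$ nor $\mu_{\min}$.** The choice $D=\max\{1,1/\tau\}$ is always valid. For $\tau\le1$, the second term in the minimum is then $(\tau T)^{3/2}/(K^2\log T)$, compared with $\tau T/K$ for extragradient methods.

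**The exponent of $1/\tau$ is optimal.** For fixed $K$, uniform $\mu$ and $|\mathcal Y|=\mathrm{poly}(1/\tau)$, Theorem 2 reaches error $\tau^2$ in $\tilde O(\tau^{-2/3})$ queries. Appendix D derives a lower bound with the same exponent from the preprint of Wu and Fang. No other result here depends on that preprint.

**The contextual setting.** Both algorithms can be run separately for each prompt. With a common value of $D$, their bounds can be averaged over any prompt distribution.

## 8. Conclusion and future work

Convergence to the regularized Nash equilibrium extends from pairwise to monotone listwise preferences, with the same query exponent as in matrix games. For best-of-$K$ feedback with $K\ge3$, constant-step self-play converges with or without regularization.

For $K\ge3$, the target is the listwise equilibrium, which generally differs from the pairwise one. Both theorems assume exact queries and tabular policies. Nash-Level saves queries, but it stores matrices and solves auxiliary monotone problems. We have not shown that its dependence on $K$ is optimal, or that its exponent is optimal within the subclass of ranking models.

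## References

- Bailey and Piliouras (2018). Multiplicative weights update in zero-sum games. *EC*.
- Bayraktar and Zhang (2016). A rank-based mean field game in the strong formulation. *Electron. Commun. Probab.*
- Ben-Tal and Nemirovski (2005). Non-Euclidean restricted memory level method for large-scale convex optimization. *Math. Program.*
- Cai and Zheng (2026). Asymptotic universal alignment: a new alignment framework via test-time scaling. arXiv preprint.
- Cen, Wei and Chi (2021). Fast policy extragradient methods for competitive games with entropy regularization. arXiv:2105.15186.
- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games*.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
- Cutkosky and Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Gale, Kuhn and Tucker (1950). On symmetric games. *Contributions to the Theory of Games I*.
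- Hofbauer and Sandholm (2009). Stable games and their dynamics. *J. Econ. Theory*.
- Jiang and Mokhtari (2024). Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626.
- Karmarkar, O'Carroll and Sidford (2025). Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.
- Karmarkar, O'Carroll and Sidford (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- Koriyama and Liang (2026). A Markov chain approach to preference alignment. arXiv:2606.22652.
- Kornowski and Shamir (2024, revised version). The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- Lasry and Lions (2007). Mean field games. *Jpn. J. Math.*
- Munos et al. (2024). Nash learning from human feedback. *ICML*. arXiv:2312.00886.
- Sokota et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.
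- Tiapkin et al. (2025). Proximal point Nash learning from human feedback. arXiv:2505.19731.
- Wu et al. (2026). Multiplayer Nash preference optimization. *ICLR*.
- Wu and Fang (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- Zhou, Fazel and Du (2025). Extragradient preference optimization (EGPO): beyond last-iterate convergence for Nash learning from human feedback. arXiv preprint.

## Appendix A. Proof of Theorem 1

Write $\bar\varphi=\int_0^1\varphi$.

**Lemma 1.** Consider a ranking model and policies $\pi,\pi'$. Put $g=f_\pi-f_{\pi'}$. Then $\langle\pi,f_\pi\rangle=\bar\varphi$, and the following hold.

(i) If $\varphi$ is convex, then $\langle\pi,g\rangle\le\langle\pi',g\rangle$.

(ii) If $e^{-\eta\varphi}$ is concave, then
$$\langle\pi,e^{\eta g}\rangle\le1+\eta\langle\pi',g\rangle,\tag{7}$$
and equality implies $g=0$.

*Proof.* For a fixed annotator, write $F=F_Z^\pi$ and $G=F_Z^{\pi'}$. Both are absolutely continuous, so
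$$\int\varphi(F)\,dF=\int\varphi(G)\,dG=\bar\varphi.$$
With (2), this proves the first claim. Since $F-G$ vanishes at $\pm\infty$, integration by parts gives
$$\int\varphi'(F)(F-G)\,dF=\int\varphi(F)\,d(G-F)=\int\big(\varphi(F)-\varphi(G)\big)\,dG.$$

Draw $Z$ and $Y\sim\pi$ independently, and then $S\sim p_Z(\cdot\mid Y)$. Put $u=F(S)$ and $v=G(S)$. Equation (2) and the last display yield
$$g(Y)=\mathbb E[\varphi(u)-\varphi(v)\mid Y],\qquad\mathbb E[\varphi'(u)(u-v)]=\langle\pi',g\rangle.\tag{8}$$

For (i), take expectations in $\varphi(u)-\varphi(v)\le\varphi'(u)(u-v)$.

For (ii), the function $e^{-\eta\varphi}$ lies below its tangent at $u$. Evaluating at $v$ and multiplying by $e^{\eta\varphi(u)}$ gives
$$e^{\eta(\varphi(u)-\varphi(v))}\le1+\eta\varphi'(u)(u-v).$$
Taking expectations, and using (8) with conditional Jensen's inequality, proves (7).

Because $\varphi$ is a nonconstant polynomial, $e^{-\eta\varphi}$ is not affine on any interval. It is therefore strictly concave, and equality in (7) forces $u=v$ almost surely. So for almost every annotator, $F=G$ on a set of full $dF$-measure. The image of that set under $F$ is dense in $[0,1]$. As both functions are nondecreasing with values in $[0,1]$, they agree everywhere. Hence $g=0$. ∎

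**Part (a).** Put $g=f_{\pi_t}-f_{\pi^*}$. Substitute $\mu\propto\pi^*e^{-f_{\pi^*}/\tau}$ into (5) and use $\beta/\tau=(1-\beta)\eta$. This gives
$$\pi_{t+1}=\frac{(\pi_te^{\eta g})^{1-\beta}(\pi^*)^\beta}{C_t},\tag{9}$$
where $C_t$ is the normalizer. By Hölder's inequality and (7),
$$\log C_t\le(1-\beta)\log\langle\pi_t,e^{\eta g}\rangle\le(1-\beta)\eta\langle\pi^*,g\rangle.$$
Consequently,
$$\mathrm{KL}(\pi^*,\pi_{t+1})=(1-\beta)\big[\mathrm{KL}(\pi^*,\pi_t)-\eta\langle\pi^*,g\rangle\big]+\log C_t\le(1-\beta)\mathrm{KL}(\pi^*,\pi_t).$$
Since $1-\beta=1/(1+\eta\tau)$, this proves (a).

**Part (b).** By Lemma 1, a policy $\pi^\circ$ is an unregularized equilibrium exactly when $f_{\pi^\circ}\le\bar\varphi$ entrywise. One exists, since every finite symmetric game has a symmetric equilibrium.

For $\tau=0$, update (5) gives $\mathrm{KL}(\pi^\circ,\pi_t)-\mathrm{KL}(\pi^\circ,\pi_{t+1})=d(\pi_t)$, where
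$$d(\pi)=\eta\langle\pi^\circ,f_\pi-\bar\varphi\rangle-\log\langle\pi,e^{\eta(f_\pi-\bar\varphi)}\rangle.$$
Put $g=f_\pi-f_{\pi^\circ}$. Then $f_\pi-\bar\varphi\le g$ and $\langle\pi^\circ,f_\pi-\bar\varphi\rangle=\langle\pi^\circ,g\rangle$. Thus (7) implies
$$d(\pi)\ge\eta\langle\pi^\circ,g\rangle-\log\langle\pi,e^{\eta g}\rangle\ge0.$$
Moreover, $d(\pi)=0$ forces equality in (7), and hence $f_\pi=f_{\pi^\circ}$.

The function $d$ is continuous and $\sum_td(\pi_t)\le\mathrm{KL}(\pi^\circ,\mu)<\infty$. Every limit point $\pi_\infty$ of the iterates therefore has $d(\pi_\infty)=0$, so it is an equilibrium.

Now repeat the argument with $\pi^\circ=\pi_\infty$. The sequence $\mathrm{KL}(\pi_\infty,\pi_t)$ is nonincreasing and tends to zero along a subsequence. So it tends to zero.

**The converse.** If $e^{-\eta\varphi}$ is not concave, there is a short interval $I\subset(0,1)$ with rational endpoints on which
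$$\eta(1-|I|)(\varphi')^2>\varphi''.$$
Let $\delta$ be the tent function supported on $I$ with slopes $\pm1$. Divide $[0,1]$ into $n$ equal cells whose endpoints include the breakpoints of $\delta$. Use one annotator, who scores response $i$ uniformly in cell $i$.

Let $\pi'$ be uniform, and let $\pi$ be the policy whose score distribution function is $s+\epsilon\delta(s)$. Then $g=f_\pi-f_{\pi'}=\epsilon h+O(\epsilon^2)$, where $h(i)$ is the average of $\varphi'\delta$ over cell $i$. Using $\int\varphi'\delta\delta'=-\frac12\int\varphi''\delta^2$, we obtain
$$Q:=\log\langle\pi,e^{\eta g}\rangle-\eta\langle\pi',g\rangle=\frac{\eta\epsilon^2}{2}\Big(\eta\operatorname{Var}_{\pi'}h-\int\varphi''\delta^2\Big)+O(\epsilon^3).$$
As $n\to\infty$, the variance tends to $\int(\varphi'\delta)^2-(\int\varphi'\delta)^2$. By Cauchy–Schwarz, this is at least $(1-|I|)\int(\varphi'\delta)^2$. Hence $Q>0$ for some large $n$ and small $\epsilon$.

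Choose $\mu\propto\pi'e^{-f_{\pi'}/\tau}$, so that $\pi'$ is an equilibrium. By (9), the change in $\mathrm{KL}(\pi',\cdot)$ over one step from $\pi$ tends to $Q$ as $\tau\to0$. It is therefore positive for small $\tau$. ∎

## Appendix B. Proof of Theorem 2

Write $H(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard inequalities
$$H(p,q)^2\le\mathrm{KL}(p,q),\qquad\|p-q\|_1\le2H(p,q),\qquad\|p-q\|_1^2\le2\,\mathrm{KL}(p,q).$$
We also use the Pythagorean inequality (Csiszár, 1975). If $\nu$ has full support and $z$ minimizes $\mathrm{KL}(\cdot,\nu)$ on a closed convex set containing $p$, then
$$\mathrm{KL}(p,z)\le\mathrm{KL}(p,\nu)-\mathrm{KL}(z,\nu).\tag{10}$$

The Jacobian $J(z)$ of $f$ at $z$ has entries
$$J(z)_{y,y'}=k\,\mathbb E\,\mathcal P(y\succ y',Y_2,\dots,Y_k),\qquad Y_2,\dots,Y_k\sim z.$$
For full-support $z$, differentiating (1) shows that $J(z)\in\mathcal J$. Put $B(z)=J(z)^z$.

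**Lemma 2.** For all policies $x,z$,
$$\|f_x-f_z-J(z)(x-z)\|_\infty\le\tfrac{k^2}{4}\|x-z\|_1^2,$$
$$\|B(z)\|_F\le k,\qquad\|B(x)-B(z)\|_F\le2k^2H(x,z).$$

*Proof.* Coupling the $k-1$ random opponents bounds each entry of $J(x)-J(z)$ in absolute value by $\frac12k(k-1)\|x-z\|_1$. Integrating along the segment from $z$ to $x$ gives the first claim. The second holds because the weights $z(y)z(y')$ sum to one.

For the third, change the weights first and the Jacobian second:
$$\|B(x)-B(z)\|_F\le k\big\|\sqrt x\sqrt x^\top-\sqrt z\sqrt z^\top\big\|_F+\tfrac12k(k-1)\|x-z\|_1.$$
The right side is at most $(2k+k(k-1))H(x,z)\le2k^2H(x,z)$. ∎

Let $z_t$ and $V_t$ be the values of $z$ and $V$ in round $t$.

**Lemma 3.** Steps 1–4 are well defined, and all policies they produce have full support. Every center satisfies $\mathrm{KL}(\pi^*,\nu_l)\le D_l$. The clock $V_t$ is nondecreasing, lies in $[0,4D)$, and satisfies
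$$\|B(z_t)-B(z_s)\|_F\le8k^2\sqrt{V_t-V_s}\qquad(s\le t).\tag{11}$$

*Proof.* Suppose $z$ and $\nu_l$ have full support. The maximizer in (6) is unique and continuous in $x$, so Brouwer's theorem gives a fixed point. It has full support, because moving from the boundary of the simplex toward $z$ increases the objective with infinite slope.

If the test succeeds, apply it at $p=\pi^*$, which is allowed by induction on $l$. Convexity and (4) give
$$\tau\,\mathrm{KL}(\pi^*,\nu_{l+1})\le\sum_{x'}\lambda_{x'}\langle r_{x'},\pi^*-x'\rangle\le\gamma_l=\tau D_{l+1}.$$

If the test fails, the minimax theorem gives a policy $p$ with $\mathrm{KL}(p,\nu_l)\le D_l$ that satisfies all constraints of step 4 strictly. Hence $z^+$ exists and $\mathrm{KL}(z^+,\nu_l)\le D_l$. Mixing $p$ with a little of $\nu_l$ gives a feasible policy of full support. By (10), $z^+$ has full support too.

Within a stage, the feasible sets are nested. So (10) gives
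$$H(z_t,z_s)^2\le\mathrm{KL}(z_t,z_s)\le V_t-V_s.\tag{12}$$
If round $s$ is in stage $l$ and round $t$ is in a later stage, then $V_t-V_s\ge D_l$. By the triangle inequality through their centers, both $z_s$ and $z_t$ are within Hellinger distance $2\sqrt{D_l}$ of $\pi^*$.

In either case $H(z_t,z_s)\le4\sqrt{V_t-V_s}$, and Lemma 2 gives (11). Finally, $V\le4D-3D_l$ throughout stage $l$. ∎

**Lemma 4.** In every round with a correction, $a$ and $b$ are nonzero, $\|W\|_F\le2$, and
$$\langle W,B(z)-M\rangle\ge\theta.$$

*Proof.* Put
$$e=f_x-f_z-\hat J(x-z),\qquad R^2=\mathrm{KL}(x,z)+\mathrm{KL}(z^+,z)\le2\rho^2.$$
The policy $z^+$ is feasible in (6) and satisfies the constraint associated with $x$. The first-order condition for (6) therefore gives
$$\begin{aligned}\eta\gamma_l\le\eta\langle r_x,z^+-x\rangle&\le\langle\log(x/z),z^+-x\rangle+\eta\langle e,z^+-x\rangle\\&\le\mathrm{KL}(z^+,z)-\mathrm{KL}(x,z)+\eta\langle e,z^+-x\rangle.\end{aligned}$$
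Since $\eta\gamma_l>2\,\mathrm{KL}(z^+,z)$, it follows that
$$\eta\langle e,z^+-x\rangle>R^2.\tag{13}$$

Let $b_+=\sqrt{z^+}-\sqrt z$, so that $a=b_+-b$ and $\|b\|_2^2+\|b_+\|_2^2\le R^2$. We have the exact decompositions
$$x-z=2\sqrt z\,b+b^2,\qquad z^+-x=2\sqrt z\,a+(b_+^2-b^2).$$
Their terms satisfy
$$\|x-z\|_1\le\sqrt2R,\qquad\|z^+-x\|_1,\ \|2\sqrt z\,b\|_1\le2R,\qquad\|b^2\|_1,\ \|b_+^2-b^2\|_1\le R^2.$$

The entries of $J(z)-\hat J$ lie in $[-k,k]$. Make three successive replacements in $\langle e,z^+-x\rangle$:

- Replacing $e$ by $(J(z)-\hat J)(x-z)$ costs at most $k^2R^3$, by Lemma 2.
- Replacing $x-z$ by $2\sqrt z\,b$ costs at most $2kR^3$.
- Replacing $z^+-x$ by $2\sqrt z\,a$ costs at most $2kR^3$.

Therefore
$$\langle e,z^+-x\rangle\le4a^\top(B(z)-\hat J^z)b+5k^2R^3.$$
The choice of $\rho$ gives $5k^2\eta R\le\sqrt2/3<1/2$. With (13), this yields
$$a^\top(B(z)-\hat J^z)b>\frac{R^2}{8\eta}.$$
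In particular, $a$ and $b$ are nonzero.

Write $W=W_1+W_2$ for the two terms in step 5. Each has Frobenius norm at most one. Since $\|a\|_2\|b\|_2\le\sqrt2R^2$,
$$\langle W_1,B(z)-\hat J^z\rangle\ge\frac1{8\sqrt2\,\eta}\ge\theta.$$

The term $W_2$ accounts for the projection, as in Cutkosky and Orabona (2018). The matrix $\hat J^z$ is the projection of $M$ onto a convex set containing $B(z)$, so $\langle W_2,B(z)-\hat J^z\rangle\ge0$. Also,
$$\langle W,\hat J^z-M\rangle=\|\hat J^z-M\|_F\,\big(1+\langle W_1,W_2\rangle\big)\ge0.$$
Adding these three inequalities proves the claim. ∎

**Lemma 5.** The number of corrections is at most $10240\,k^4D(m+1)^2/\theta^2$.

*Proof.* Call $(j,i)$ *visited* if $\lfloor2^jV_t\rfloor=i$ in some round $t$. Let $B_{j,i}$ be $B(z_t)$ at the first such round. For visited pairs, define
$$U_{0,i}=B_{0,i},\qquad U_{j,i}=B_{j,i}-B_{j-1,\lfloor i/2\rfloor}\quad(j\ge1).$$
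Lemma 2 and (11) give $\|U_{j,i}\|_F^2\le128k^42^{-j}$. At most $5D2^j$ pairs are visited at level $j$. The potential
$$\Psi=\sum_{(j,i)\text{ visited}}\|U_{j,i}-M_{j,i}\|_F^2$$
is therefore initially at most $640k^4D(m+1)$.

In any round, the sum $U=\sum_jU_{j,\lfloor2^jV\rfloor}$ telescopes to $B_{m,\lfloor2^mV\rfloor}$. By (11) and the choice of $m$, we have $\|U-B(z)\|_F\le\theta/4$.

At a correction, Lemma 4 then gives $\langle W,U-M\rangle\ge\theta/2$. So $\Psi$ changes by
$$-2\sigma\langle W,U-M\rangle+(m+1)\sigma^2\|W\|_F^2\le-\sigma\theta+4(m+1)\sigma^2=-\frac{\theta^2}{16(m+1)}.$$
The potential is nonnegative and does not change in other rounds. ∎

**Counting the rounds.** Suppose $L$ stages have been completed after $\lfloor T/2\rfloor$ rounds. By (12), the increments $\mathrm{KL}(z^+,z)$ in stage $l$ sum to at most $D_l$. Every round is of at least one of four kinds:

- It ends a stage. There are $L$ such rounds.
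- Its increment is at least $\eta\gamma_l/2$. There are at most $4/(\eta\tau)$ per stage.
- Its increment is at least $\rho^2$. There are at most $2D/\rho^2$ in total.
- It makes a correction. Lemma 5 bounds their number.

Thus, for a universal constant $C$,
$$\frac T3\le\Big\lfloor\frac T2\Big\rfloor\le(L+1)\Big(1+\frac4{\eta\tau}\Big)+Ck^4\eta^2D(m+1)^2.$$
With the stated $\eta$ and $c_0\le1$, we have $m+1=O(\log T)$. For sufficiently small $c_0$, the last term is at most $T/6$. Hence
$$L+1\ge\frac T{30}\min\{1,\eta\tau\}.$$
Lemma 3 gives $\mathrm{KL}(\pi^*,\pi_T)\le2^{-L}D$. Substituting the value of $\eta$ proves the theorem. ∎

## Appendix C. Proof of Proposition 1

**Part (a).** Brouwer's theorem applied to (3) gives an equilibrium $\pi^*$. The vector $r_{\pi^*}$ is constant, so
$$\langle r_x,\pi^*-x\rangle=\langle f_x-f_{\pi^*},\pi^*-x\rangle+\tau\,\mathrm{KL}(\pi^*,x)+\tau\,\mathrm{KL}(x,\pi^*).$$
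With (1), this proves (4). If $x$ is also an equilibrium, the left side vanishes, and so $x=\pi^*$.

**Part (b).** This is Lemma 1(i).

**Part (c).** Choose a closed interval $I\subset(0,1)$ with rational endpoints on which $\varphi''<0$. Divide $[0,1]$ into an even number $n$ of equal cells, so that the endpoints and midpoint of $I$ are even multiples of $1/n$.

Give each cell a sign. The signs alternate outside $I$. They are positive on the first half of $I$ and negative on its second half. Let $\delta(s)$ be the integral of the sign from $0$ to $s$. Then $\delta$ is a fixed tent on $I$, satisfies $|\delta|\le1/n$ elsewhere, and vanishes at $0$ and $1$.

Take $n/2$ responses of each sign. An annotator is a uniformly random sign-preserving bijection from responses to cells, and scores each response uniformly in its cell.

For $\epsilon\in(-1,1)$, let $\pi_\epsilon$ give mass $(1\pm\epsilon)/n$ to each response of sign $\pm$. Its score distribution function is $s+\epsilon\delta(s)$ for every annotator. By symmetry, $f_{\pi_\epsilon}$ depends only on the sign of the response. Its value on positive responses minus its value on negative ones is
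$$h(\epsilon)=2\int_0^1\varphi\big(s+\epsilon\delta(s)\big)\,\delta'(s)\,ds.$$
Integration by parts gives $h'(0)=-\int\varphi''\delta^2$, which is positive for large $n$.

Choose $0<\tau<h'(0)/2$ and $\mu\propto e^{-f_{\pi_0}/\tau}$. By (3), $\pi_\epsilon$ is an equilibrium exactly when
$$h(\epsilon)-h(0)-\tau\log\frac{1+\epsilon}{1-\epsilon}=0.$$
The left side vanishes at $0$ and has positive derivative there. It tends to $-\infty$ as $\epsilon\to1$ and to $+\infty$ as $\epsilon\to-1$. It therefore has at least three zeros. ∎

## Appendix D. Optimality of the exponent

Wu and Fang (2026, Corollary 3.3) state the following lower bound. Let $\varepsilon$ be small and $n=\tilde\Theta(\varepsilon^{-2/3})$ be their hard dimension. Suppose a randomized algorithm finds strategies of duality gap at most $\varepsilon$, with probability at least $2/3$, for every matrix game $G\in[-1,1]^{n\times n}$. Then it needs $\tilde\Omega(\varepsilon^{-2/3})$ queries of the form $(p,q)\mapsto(Gq,G^\top p)$.

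Shift the entries of $G$ into $[1,3]$ and use the symmetrization of Gale, Kuhn and Tucker (1950):
$$A=\begin{pmatrix}0&G&-\mathbf 1\\-G^\top&0&\mathbf 1\\\mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix},\qquad\mathcal P(y\succ y_1,\dots,y_k)=\frac12+\frac1{6k}\sum_{i=1}^kA_{y,y_i}.$$
This model is monotone, and one query to $G$ answers one query to it.

Take $\mu$ uniform. By (3) and $\langle\pi^*,f_{\pi^*}\rangle=1/2$, we have $f_{\pi^*}\le\frac12+\tau\log(2n+1)$. If $\mathrm{KL}(\pi^*,\pi)\le\tau^2$, Pinsker's inequality then gives the entrywise bound
$$A\pi\le\xi:=6\tau\big(1+\log(2n+1)\big).$$

Write $\pi=(p,q,t)$ and let $|\cdot|$ denote total mass. The bound says
$$Gq\le t+\xi,\qquad G^\top p\ge t-\xi,\qquad|p|-|q|\le\xi.$$
Thus $|q|\le t+\xi$ and $t\le3|p|+\xi$. Since $|p|+|q|+t=1$, it follows for $\xi\le1/50$ that $|p|,|q|\ge1/10$. The normalized strategies have duality gap at most
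$$\frac{t+\xi}{|q|}-\frac{t-\xi}{|p|}\le120\,\xi.$$
Choosing $\tau$ so that $120\xi=\varepsilon$ shows that reaching KL error $\tau^2$ on monotone models requires $\tilde\Omega(\tau^{-2/3})$ queries, for every $K\ge2$. ∎
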